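# Marginal Likelihoods Determine the Generalization Gap of Bayesian Inference up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that ratios of marginal likelihoods give a generalization bound for the Bayesian posterior that is tight for every prior and every i.i.d. data distribution. For a negative log-likelihood of range $B$, the bound holds at all sample sizes simultaneously. At all but $O(\varepsilon^{-3}\log N)$ of the sizes between $N$ and $2N$, it is at most $\kappa$ times the true generalization gap plus $\varepsilon$, where $\kappa\le 1+B$. The model may be misspecified, and no measure of its size enters the guarantee. We prove that this number of exceptions has optimal order, and that $\kappa$ is the best factor obtainable from marginal likelihoods and empirical risks. We also give a version for unbounded negative log-likelihoods and an oracle inequality for model selection.

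## 1 Introduction

Germain, Bach, Lacoste and Lacoste-Julien [1] asked what the marginal likelihood, or *evidence*, says about generalization when the data are only assumed to be i.i.d. They bounded the risk of the Bayesian posterior by the negative log evidence per observation, plus a constant that does not decrease with the sample size. Later work obtained convergent bounds by changing the temperature or restricting the data distribution, and sharper numerical values by learning the prior.¹ These results do not say whether the bound is close to the actual risk of a given posterior. There is reason to doubt that it can always be close, since some learning algorithms have no tight generalization bound at all [2].

In this work, we show that every Bayesian posterior with a bounded loss has a bound that is tight up to an explicit factor, apart from very few sample sizes. The key is a pair of PAC-Bayesian inequalities in which the Bayesian posterior itself plays the role of the prior. They place the recent slope of the negative log evidence a definite fraction of the way from the empirical risk to the true risk (Section 3). We then show that our factor and our number of exceptional sample sizes are optimal (Section 4). Finally, we treat unbounded losses, including linear regression (Section 5), and model selection (Section 6).

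¹ Earlier results, and the ideas we borrow from them, are discussed in Appendix A.1.

## 2 PAC-Bayesian Theory and the Marginal Likelihood

Let $z_i=(x_i,y_i)$, $i\ge1$, be i.i.d. with distribution $\mathcal D$. A *model* consists of a parameter set $\Theta$, a prior $\pi$, and a measurable real-valued loss $\ell(\theta,z)$ that is bounded from below. Bayesian inference is the case $\ell=-\ln p(y|x,\theta)$. Every nonnegative loss arises in this way, by taking $p(1|x,\theta)=e^{-\ell}$ and all labels equal to $1$. We write $\nu[h]=\int h\,d\nu$, $\ell_i=\ell(\cdot,z_i)$, and

$$
L(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad \hat L_n=\frac1n\sum_{i=1}^n\ell_i,\qquad G_n=L-\hat L_n .
$$

The evidence and the posterior are

$$
Z_n=\pi\big[e^{-n\hat L_n}\big],\qquad d\rho_n=Z_n^{-1}e^{-n\hat L_n}\,d\pi .
$$

The posterior has risk $R_n=\rho_n[L]$, empirical risk $\hat R_n=\rho_n[\hat L_n]$, and *generalization gap* $\Delta_n=R_n-\hat R_n$. By Jensen's inequality, $R_n$ also bounds the log-loss of the posterior predictive distribution.

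When the loss of each $\theta$ is sub-gamma with parameters $s^2$ and $c_0<1$, Corollary 5 of [1] gives, with probability at least $1-\delta$,

$$
R_n\le-\frac1n\ln(Z_n\delta)+\frac{s^2}{2(1-c_0)} .\tag{1}
$$

The last term cannot simply be dropped.

**A product model.** Let $z$ be uniform on $\{1,\dots,K\}$. Under $\pi$, let $\theta\in\{0,1\}^K$ have independent Bernoulli($q$) coordinates, $0<q<1$, and put $\ell(\theta,z)=B\theta_z$. With probability at least $1-n^2/K$, the observations are distinct, and then

$$
-\tfrac1n\ln Z_n=r:=-\ln(1-q+qe^{-B}),\qquad \hat R_n=Bq\,e^{r-B},\qquad |R_n-Bq|\le \tfrac{Bn}{K}.\tag{2}
$$

Since $r<Bq$, the evidence underestimates the risk by a constant when $K$ is large.

## 3 Bridging the Evidence and the Generalization Gap

In this section, the loss takes values in $[a,b]$, and $B=b-a>0$. Our constants are

$$
c=c(B)=\frac1B-\frac1{e^B-1},\qquad \kappa=\frac{1-c}{c}.
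$$

The number $c(x)$ is the mean of the density proportional to $e^{-xs}$ on $[0,1]$. It therefore decreases in $x\in\mathbb R$, with $c(0)=\frac12$. Moreover, $xc(x)=1-1/\int_0^1e^{xs}ds$ increases. From $e^B-1\ge B+B^2/2$, we get $c\ge1/(2+B)$, so that $1\le\kappa\le1+B$. For $B=1$, we have $\kappa<1.4$.

For integers $1\le m<n$, put $k=n-m$, $\tau=m/n$, and

$$
C_{m,n}=\frac1k\ln\frac{Z_m}{Z_n},\qquad \alpha=\alpha_{m,n}=\frac{\tau^{1-c\tau}-\tau}{1-\tau}.
$$

Thus $C_{m,n}$ is the negative log marginal likelihood, per observation, of the last $k$ observations given the first $m$. The coefficient $\alpha$ is the average of $c\tau(\tau/t)^{1-c\tau}$ over $t\in[\tau,1]$, so $c\tau^2\le\alpha\le c$.

**Theorem 1.** *Given a distribution $\mathcal D$, a model with loss in $[a,b]$, integers $1\le m<n$ and $\delta\in(0,1]$, the following hold with probability at least $1-\delta$, for all distributions $\rho$ on $\Theta$:*

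$$
\rho\big[\hat L_n+\alpha G_n\big]\ \le\ C_{m,n}+\frac{\mathrm{KL}(\rho\|\rho_n)}k+5B\sqrt{\frac{\ln(2/\delta)}k},\tag{3}
$$

$$
C_{m,n}\ \le\ \rho\big[L-\alpha G_m\big]+\frac{\mathrm{KL}(\rho\|\rho_m)}k+5B\sqrt{\frac{\ln(2/\delta)}k}.\tag{4}
$$

The proof is in Appendices A.2 and A.3. It erases observations gradually and at random, while adjusting the temperature and adding a multiple of the true risk to the exponent. The erased observations serve as a test sample along the way.

For Bayesian posteriors, the divergences vanish. Up to an error of order $k^{-1/2}$,

$$
\hat R_n+\alpha\Delta_n\ \le\ C_{m,n}\ \le\ R_m-\alpha\Delta_m .
$$

To compare with the usual theory, note that $kC_{m,n}=\sum_{i>m}\rho_n[\ell_i]+\mathrm{KL}(\rho_n\|\rho_m)$. McAllester's bound with prior $\rho_m$ controls the gap by the square root of $\mathrm{KL}(\rho_n\|\rho_m)/k$. Equation (3) is linear in this quantity, and it needs no Bernstein condition.

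**A tight bound.** For $n\ge2$, define

$$
U_n=\min_{n/2\le m<n}\frac{C_{m,n}-\hat R_n+e_{m,n}}{\alpha_{m,n}},\qquad e_{m,n}=5B\sqrt{\frac{\ln(2n^3/\delta)}{n-m}} .
$$

It depends on the data only through $Z_1,\dots,Z_n$ and $\hat R_n$. The following is our main result.

**Theorem 2.** *Given a distribution $\mathcal D$, a model with loss in $[a,b]$ and $\delta\in(0,1]$, both statements below hold with probability at least $1-\delta$ over the data sequence.*

*(i) For all $n\ge2$, we have $\Delta_n\le U_n$.*

*(ii) For all $N\ge2$ and $\varepsilon>0$, writing $x=B/(c\varepsilon)$, we have*

$$
U_n\le\kappa\,\Delta_n+\varepsilon
$$

*for all integers $n\in[N,2N]$, with at most $(1+24x)\lceil 6400\,x^2\ln(16N^3/\delta)\rceil$ exceptions.*

*Proof.* Apply Theorem 1 with confidence parameter $\delta/n^3$ to every pair $n/2\le m<n$. The total failure probability is at most $\sum_{n\ge2}\delta/(2n^2)\le\delta$. Equation (3) with $\rho=\rho_n$ gives (i).

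For (ii), consider the potential $A_n=\hat R_n+(1-c)\Delta_n$, which lies in $[a,b]$. Let $N\le m<n\le2N$. We have $|\Delta_m|,|\Delta_n|\le B$, $\alpha\ge c/4$, and $0\le c-\alpha\le2ck/N$. Equation (4) with $\rho=\rho_m$ gives

$$
C_{m,n}\le A_m+2cBk/N+e_{m,n}.
$$

If $n$ is an exception, the definition of $U_n$ and the identity $c\kappa=1-c$ give

$$
C_{m,n}>\hat R_n+\alpha(\kappa\Delta_n+\varepsilon)-e_{m,n}\ge A_n-2(1-c)Bk/N+c\varepsilon/4-e_{m,n}.
$$

Put $k_0=\lceil6400x^2\ln(16N^3/\delta)\rceil$. If $k\ge k_0$, then $e_{m,n}\le c\varepsilon/16$, and hence

$$
A_n<A_m-c\varepsilon/8+2B(n-m)/N.\tag{5}
$$

Let $n_1$ be the first exception, and let $n_{j+1}$ be the first exception not smaller than $n_j+k_0$. Suppose this produces $J\ge1$ points. Summing (5) over consecutive points yields $(J-1)c\varepsilon/8\le B+2B$, that is, $J\le1+24x$. Every exception lies in some interval $[n_j,n_j+k_0)$. ∎

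For fixed $B$, $\varepsilon$ and $\delta$, only $O(\log^2N)$ of the first $N$ sample sizes are exceptional. Alternatively, at 99% of the sizes in $[N,2N]$,

$$
\Delta_n\le U_n\le\kappa\Delta_n+O\big((\log N/N)^{1/3}\big).
$$

These statements compare the bound with the gap on the very sample that was observed. Their constants do not depend on $\Theta$, $\pi$ or $\mathcal D$. They apply equally to a single parameter and to a misspecified neural network with far more parameters than observations.

**Tempered posteriors.** For a loss $\ell\in[0,1]$, the posterior proportional to $e^{-\beta n\hat L_n}\pi$ is covered by applying Theorem 2 to $\beta\ell$ and dividing by $\beta$. In the units of $\ell$, we get $x\le(2+\beta)/\varepsilon$ and $\kappa=1+\beta/3+O(\beta^2)$. The factor thus tends to one as $\beta\to0$.

## 4 Limits of Generalization Bounds

**The factor.** In the product model (2), a first-order expansion shows that

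$$
\frac{r-\hat R_n}{Bq-\hat R_n}\ \longrightarrow\ 
\begin{cases}c&\text{as }q\to0,\\ 1-c&\text{as }q\to1.\end{cases}
$$

Take $K=N^3$ with $N$ large. With high probability, $C_{m,n}=r$ for all $m<n\le2N$. Hence $\alpha$ cannot be replaced by a constant larger than $c$, either in (3) or in (4).

Furthermore, $r-\hat R_n$ is continuous and positive for $q\in(0,1)$, and it vanishes at both ends. Choose one $q$ near $0$ and another near $1$ at which it takes the same value. Add a constant to one of the two losses so that the empirical risks agree. The two models now have identical evidences and empirical risks at all sizes up to $2N$, while the ratio of their gaps is arbitrarily close to $\kappa$. So no valid bound that uses only these quantities and $B$ can have a factor smaller than $\kappa$.

**The exceptions.** The next result applies to all bounds, whatever they compute from the model and the sample. Call $(V_n)$ a *$\delta$-certificate* for a model on $[N,2N]$ if each $V_n$ is a function of $z_1,\dots,z_n$ and, for every $\mathcal D$,

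$$
\Pr\big(\Delta_n\le V_n\text{ for all }n\in[N,2N]\big)\ge1-\delta .
$$

**Theorem 3.** *Given $\varepsilon\in(0,\frac1{20}]$ and a sequence $\delta_N\to0$ with $\ln(1/\delta_N)=o(N)$, there are finite models $\mathcal M_N$ with losses in $[1,4]$, and numbers $\zeta_N\to0$, with the following property. For any $\delta_N$-certificates for $\mathcal M_N$ on $[N,2N]$, there are distributions $\mathcal D_N$ under which, with probability tending to one,*

$$
\#\big\{n\in[N,2N]:\ V_n>\varepsilon\ \text{ and }\ |\Delta_n|\le\zeta_N\big\}\ \ge\ 10^{-4}\,\varepsilon^{-3}\ln(1/\delta_N).
$$

The proof is in Appendix A.4. With $\delta_N=1/N$, Theorems 2 and 3 both give the order $\varepsilon^{-3}\ln N$. This order cannot be improved even if $\kappa$ is replaced by an arbitrarily large constant.

## 5 Bounds for Unbounded Losses

We now allow any loss that is bounded from below. The posterior and the evidence use the exact likelihood. Only the evaluation uses the cropped loss $\min\{\max\{\ell,a\},b\}$, for an interval of our choice. Let $G_n^{\rm crop}(\theta)$ be its true risk minus its empirical risk, and keep $B$, $c$ and $\alpha$ as before.

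Let $I$ contain each index $i\le n$ independently with probability $\tau$, and define

$$
Z_I=\pi\big[e^{-\sum_{i\in I}\ell_i}\big],\qquad \bar C_{m,n}=\frac1k\,\mathbb E_I\ln\frac{Z_I}{Z_n},\qquad \bar e=\frac{cB\,\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt k}.
$$

**Theorem 4.** *Given any distribution $\mathcal D$, any model, integers $1\le m<n$ and $\delta\in(0,1]$, we have with probability at least $1-\delta$, for all $\rho$,*

$$
\rho\big[\hat L_n+\alpha G_n^{\rm crop}\big]\le\bar C_{m,n}+\frac{\mathrm{KL}(\rho\|\rho_n)}k+\bar e .
$$

*In particular, $\rho_n[G_n^{\rm crop}]\le\bar U_n:=(\bar C_{m,n}-\hat R_n+\bar e)/\alpha$.*

The proof is in Appendix A.3 and uses no moment condition. A first moment suffices to compare the bound, on average, with the gap of the uncropped loss.

**Corollary 5.** *Suppose that $\ell\ge0$ and that $\mathbb ER_j\le M$ for $0\le j\le2N$, where $N\ge8$. With $k=\lfloor N^{2/3}\rfloor$,*

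$$
\frac1N\sum_{n=N+1}^{2N}\mathbb E\bar U_n\le\frac{2+B}N\sum_{n=N+1}^{2N}\mathbb E\Delta_n+O\!\left(\frac{(1+B)M+B\sqrt{1+\ln(1/\delta)}}{N^{1/3}}\right),
$$

*where the implied constant is universal.*

*Proof.* Let $r_j=\mathbb E\ln(Z_j/Z_{j+1})$. Nonnegativity of $\ell$ and Jensen's inequality give $0\le r_j\le\mathbb ER_j$. The number $K=n-|I|$ has mean $k$ and variance at most $k$, so

$$
\mathbb E\bar C_{m,n}=\frac1k\,\mathbb E\sum_{d=1}^Kr_{n-d}\le\frac1k\sum_{d=1}^k\mathbb ER_{n-d}+\frac M{\sqrt k}.
$$

The average of $\mathbb E(\bar C_{m,n}-\hat R_n)$ over $n$ therefore exceeds that of $\mathbb E\Delta_n$ by at most $M(k/N+k^{-1/2})$. Jensen's inequality applied to $Z_I/Z_n=\rho_n[\exp\sum_{i\notin I}\ell_i]$ gives $\bar C_{m,n}\ge\hat R_n$, so $0\le\mathbb E(\bar C_{m,n}-\hat R_n)\le M$. We conclude using $1/\alpha\le(1+6k/N)/c$ and $1/c\le2+B$. ∎

**Linear regression.** The regression example of [1] has prior $\mathcal N(0,\sigma_\pi^2\mathbf I)$ on $\mathbb R^d$ and, up to a constant, loss $(y-w\cdot x)^2/(2\sigma^2)$. Each $Z_I$ has a closed form, and Theorem 4 holds for any data distribution.

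Suppose, as in [1], that $x$ is isotropic Gaussian and that $y-w^*\!\cdot x$ is independent centered noise of variance $\sigma_\epsilon^2$. Let $A=\sigma^{-2}\sum_ix_ix_i^\top+\sigma_\pi^{-2}\mathbf I$. Averaged over the noise,

$$
\rho_n\big[\|w-w^*\|^2\big]\le\sigma_\pi^{-4}\|A^{-1}w^*\|^2+(1+\sigma_\epsilon^2/\sigma^2)\operatorname{tr}A^{-1}.
$$

Since $A^{-1}\preceq\sigma_\pi^2\mathbf I$ and $A^{-1}\to0$ almost surely, $\mathbb ER_n$ is bounded and tends to $\sigma_\epsilon^2/(2\sigma^2)$. Comparison with least squares gives $\mathbb E\hat R_n\ge(1-d/n)\sigma_\epsilon^2/(2\sigma^2)$. By Corollary 5, the average of $\mathbb E\bar U_n$ tends to zero for every cropping interval.

## 6 Analysis of Model Selection

Consider $H$ models with losses in $[a,b]$, indicated by superscripts. Compute each $U^{(j)}_n$ with confidence parameter $\delta/H$, and let $\hat\jmath_n$ minimize $\hat R_n^{(j)}+U_n^{(j)}$.

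**Corollary 6.** *With probability at least $1-\delta$, for every model $j$, every $N\ge2$ and every $\varepsilon\in(0,B]$,*

$$
R_n^{(\hat\jmath_n)}\le R_n^{(j)}+(\kappa-1)\Delta_n^{(j)}+\varepsilon
$$

*for all but $O\big((B/(c\varepsilon))^3\ln(HN/\delta)\big)$ sizes $n\in[N,2N]$.*

*Proof.* By a union bound, Theorem 2 holds for all $H$ models. Part (i) gives $R_n^{(\hat\jmath_n)}\le\hat R_n^{(j)}+U_n^{(j)}$. Apply part (ii) to model $j$. ∎

The selected posterior thus competes with every posterior that has a small gap, however complex its model. Maximizing the evidence has no such guarantee. Let the product model, with $K=N^3$, compete against a single predictor whose loss is a constant in $(r,Bq)$. With high probability, the evidence selects the product model at every $n\le2N$. Yet the other model has zero gap and a risk that is smaller by a constant.

## 7 Conclusion

Under the i.i.d. assumption alone, the sequence of marginal likelihoods and the empirical risk determine the generalization gap of a bounded-loss Bayesian posterior, up to the factor $\kappa$, at almost all sample sizes.

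Our tightness results concern the posterior-averaged risk studied in [1], and the risk of the predictive distribution may be smaller. For unbounded losses, we certify only the cropped loss and compare with the gap only on average. We have not optimized the numerical constants. It remains open whether statistics other than the evidence can bring the factor down to one at a fixed temperature.

## A Supplementary Material

### A.1 Related Work

We know of no earlier computable bound that is proved to follow the realized gap of the untempered posterior for all priors and data distributions.

**Zhang (2006), Grünwald (2012), Shalaeva et al. (2020), Wang and Yang (2026) [3–6].** These works obtain convergent guarantees through the choice of a learning rate or temperature. Shalaeva et al. remove the constant of (1) for linear regression with Gaussian data. Wang and Yang use singular learning theory, under a Bernstein-type condition and a small learning rate.

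**Maurer (2025) [7].** This paper bounds the gap of Gibbs posteriors at all temperatures by the prior volume of hypotheses with small empirical loss. Like (1), it charges for the whole passage from the prior to the posterior. Our bound charges only for the last $k$ observations.

**Ambroladze et al. (2006), Catoni (2007), Mhammedi et al. (2019), Wu et al. (2024) [8–11].** Learned, localized and sequentially updated priors are the closest PAC-Bayesian antecedents of Equation (3). These works reduce the divergence and variance terms. They do not give a counterpart of Theorem 2(ii).

**Fong and Holmes (2020), Lotfi et al. (2022) [12, 13].** The statistic $C_{m,n}$ is not ours. Fong and Holmes study its average over splits as a cumulative cross-validation score. Lotfi et al. call it the conditional marginal likelihood, and find empirically that it follows generalization better than the evidence. Theorem 2 gives this practice a guarantee, once the empirical risk is subtracted and the difference is rescaled.

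**Watanabe (2010), Aminian et al. (2021) [14, 15].** For fixed finite-dimensional models, Watanabe's equations of states place the expected predictive risk asymptotically midway between $\mathbb E\hat R_n$ and $\mathbb ER_n$. Theorem 1 is a finite-sample, high-probability relative of this fact for arbitrary models. Aminian et al. express $\mathbb E\Delta_n$ exactly as a symmetrized information, which depends on the unknown $\mathcal D$.

**Gastpar et al. (2024) [2].** At a fixed sample size, they show that certain interpolating rules have no tight bound, while sufficiently stable rules have one. Theorem 3 is an impossibility result of the same kind. Together with Theorem 2, it counts how often the obstruction can occur for Bayesian inference.

**Other references.** Our proof follows the spirit of the interpolation method for spin glasses [16, 17]. Averaging hold-out errors by convexity appears in [18]. The lower bound uses planted versions of the random energy model [19].

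### A.2 Three Lemmas

Call a random variable $X$ *$\sigma$-small* if $|X-X'|\le\sigma$ for some $X'$ satisfying $\mathbb Ee^{\lambda X'}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then $-X$ is also $\sigma$-small, and

$$
\Pr\big(X>\sigma(1+\sqrt{2\ln(1/\delta)})\big)\le\delta.\tag{6}
$$

Under sums and integrals, the parameters $\sigma$ add, whatever the dependence between the terms. This follows from Jensen's inequality with weights proportional to the parameters.

**Lemma 7 (one observation).** *Let $\nu$ be a distribution on $\Theta$, let $g$ be real-valued and bounded from below, and let $d\nu^+\propto e^{-g}d\nu$.*

*(i) If $\chi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, with values in an interval of length $B$, then*

$$
\mathrm{KL}(\nu^+\|\nu)\ge c(B)\big(\nu[\chi(g)]-\nu^+[\chi(g)]\big)\ge0 .
$$

*(ii) If $g$ has values in an interval of length $B$, then $\mathrm{KL}(\nu^+\|\nu)\le(1-c(B))(\nu[g]-\nu^+[g])$.*

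*Proof.* Put $r=-\ln\nu[e^{-g}]$ and $x=g-r$, so that $d\nu^+/d\nu=e^{-x}$. Then

$$
\mathrm{KL}(\nu^+\|\nu)=\nu[1-e^{-x}-xe^{-x}]=\nu\big[(1-e^{-x})\,x\,c(x)\big],
$$

$$
\nu[\chi(g)]-\nu^+[\chi(g)]=\nu\big[(1-e^{-x})(\chi(g)-\chi(r))\big].
$$

The last integrand is nonnegative and at most $|1-e^{-x}|\min\{|x|,B\}$. For $x\le B$, we have $c(x)\ge c(B)$. For $x>B$, we have $xc(x)\ge Bc(B)$. In both cases $|x|c(x)\ge c(B)\min\{|x|,B\}$, which proves (i).

For (ii), apply (i) to $\nu^+$ and $-g$, with $\chi$ the projection onto an interval of length $B$ containing the values of $-g$. This gives $\mathrm{KL}(\nu\|\nu^+)\ge c(B)(\nu[g]-\nu^+[g])$. The two divergences sum to $\nu[g]-\nu^+[g]$. ∎

We now define the interpolation. Fix $\beta>0$, a function $u\in C^1[\tau,1]$, and a function $\varphi(\theta,z)$ with $|\varphi|\le B/2$. Write $\varphi_i=\varphi(\cdot,z_i)$ and $\Phi=\mathbb E_z\varphi(\cdot,z)$. For $t\in[\tau,1]$ and $I\subseteq\{1,\dots,n\}$, put

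$$
g_{t,i}=\frac{\beta\ell_i+u(t)\varphi_i}t,\qquad F_t(I)=\ln\pi\Big[\exp\Big(-\sum_{i\in I}g_{t,i}+n\,u(t)\,\Phi\Big)\Big].
$$

Let $\nu_I$ be the distribution whose density with respect to $\pi$ is proportional to this exponential. Write $\nu_i^-=\nu_{I\setminus\{i\}}$ and $\nu_i^+=\nu_{I\cup\{i\}}$. With the sample held fixed, let $\mathbb E_t$ average over a set $I$ containing each index independently with probability $t$. Finally, put $W(t)=\mathbb E_tF_t(I)$.

**Lemma 8 (interpolation).** *We have*

$$
W(1)-W(\tau)=\int_\tau^1\sum_{i=1}^n\mathbb E_t\Big[u'(t)\big(\nu_i^-[\varphi_i]-\nu_i^+[\varphi_i]\big)-\mathrm{KL}(\nu_i^+\|\nu_i^-)\Big]dt+X,\tag{7}
$$

*where $X$ is $(B\sqrt k\max|u'|)$-small.*

*Proof.* Since $\ell$ is bounded from below, the exponentials and their $t$-derivatives are bounded uniformly in $\theta$. We may therefore differentiate under $\pi$. Differentiating the law of $I$ contributes to $W'(t)$ the amount

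$$
\sum_i\mathbb E_t\big[F_t(I\cup\{i\})-F_t(I\setminus\{i\})\big]=-\sum_i\mathbb E_t\big[\nu_i^+[g_{t,i}]+\mathrm{KL}(\nu_i^+\|\nu_i^-)\big].
$$

We have $t\,\partial_tg_{t,i}=u'\varphi_i-g_{t,i}$, and $i$ belongs to $I$ with probability $t$. Hence differentiating $F_t$ contributes

$$
\sum_i\mathbb E_t\,\nu_i^+[g_{t,i}-u'\varphi_i]+nu'\,\mathbb E_t\nu_I[\Phi].
$$

Adding the two contributions gives (7), with $X=\int_\tau^1u'(t)Y_t\,dt$ and $Y_t=n\mathbb E_t\nu_I[\Phi]-\sum_i\mathbb E_t\nu_i^-[\varphi_i]$. For $t<1$, writing $K=n-|I|$,

$$
Y_t=\mathbb E_t\Big[\Big(n-\frac K{1-t}\Big)\nu_I[\Phi]\Big]+\frac1{1-t}\,\mathbb E_t\sum_{i\notin I}\nu_I[\Phi-\varphi_i].
$$

Put $\sigma_t=\frac B2\sqrt{n/(1-t)}$. The first term has absolute value at most $\sigma_t$, because $K$ is binomial with parameters $n$ and $1-t$.

For fixed $I$, the distribution $\nu_I$ depends on the sample only through $(z_i)_{i\in I}$. Given these observations, the sum in the second term has $K$ independent centered summands, each ranging in an interval of length $B$. By Hoeffding's lemma, it is sub-Gaussian with parameter $B\sqrt K/2$. Averaging over $I$, the second term is sub-Gaussian with parameter $\sigma_t$.

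Thus $Y_t$ is $\sigma_t$-small, and $\int_\tau^1\sigma_t\,dt=B\sqrt k$. ∎

**Lemma 9 (fixed subsample).** *Suppose that $|\ell|\le B/2$. Let $F(I)=\ln\pi[\exp(h-\beta\sum_{i\in I}\ell_i)]$, where $\beta>0$ and $h(\theta)$ is bounded and does not depend on the sample. Then $\mathbb E_\tau F(I)-F(\{1,\dots,m\})$ is $(\beta B\sqrt k/2)$-small.*

*Proof.* Let $\bar F$ be the average of $F$ over all sets of size $m$. Adding or deleting an index changes $F$ by at most $\beta B/2$. Adding or deleting uniformly chosen indices turns $I$ into a uniform set of size $m$. Therefore

$$
|\mathbb E_\tau F-\bar F|\le\tfrac{\beta B}2\,\mathbb E_\tau\big||I|-m\big|\le\tfrac{\beta B}2\sqrt k .
$$

By exchangeability, $\bar F-F(\{1,\dots,m\})$ has the law of $\bar F-F(I')$, where $I'$ is uniform of size $m$ and independent of the sample. Fix the sample and reveal the $k$ indices outside $I'$ one at a time. Two choices of the next index can be coupled by a transposition, so that the final sets differ by at most one exchange. Each increment of the Doob martingale thus ranges, conditionally, in an interval of length $\beta B$. Hoeffding's lemma gives the sub-Gaussian parameter $\beta B\sqrt k/2$. ∎

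### A.3 Proofs of Theorems 1 and 4

Put $\gamma=c\tau\le\frac12$, so that $n\tau^{1-\gamma}=m+k\alpha$. We use the Donsker–Varadhan inequality $\rho[h]\le\mathrm{KL}(\rho\|\nu)+\ln\nu[e^h]$, valid for $h$ bounded from below.

*Proof of Theorem 4.* Let $\varphi$ be the cropped loss minus $(a+b)/2$. In Lemma 8, take

$$
\beta=\tau,\qquad u(t)=\tau^{1-\gamma}t^\gamma-\tau\ge0 .
$$

Put $v_t=(\tau+u(t))/t=(\tau/t)^{1-\gamma}\le1$, so that $u'=\gamma v_t$.

The quantity $(\tau\ell+u\varphi)/t$ is a strictly increasing function of the real number $\ell$. Its increments are at least $v_t$ times those of $\varphi$. Hence $v_t\varphi_i=\chi(g_{t,i})$ for a function $\chi$ as in Lemma 7(i). Since $\gamma\le c$, the integrand of (7) is nonpositive.

At the endpoints, $W(\tau)=\mathbb E_\tau\ln Z_I$ and

$$
W(1)=\ln\pi\big[e^{-m\hat L_n+k\alpha G_n^{\rm crop}}\big]=\ln Z_n+\ln\rho_n\big[e^{k(\hat L_n+\alpha G_n^{\rm crop})}\big].
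$$

Consequently,

$$
\ln\rho_n\big[e^{k(\hat L_n+\alpha G_n^{\rm crop})}\big]\le k\bar C_{m,n}+X,\tag{8}
$$

where $X$ is $(cB\sqrt k)$-small. Apply (6) and the Donsker–Varadhan inequality. ∎

*Proof of Theorem 1.* The statement is unchanged when a constant is added to the loss. We may thus assume $[a,b]=[-B/2,B/2]$ and take $\varphi=\ell$. Equation (8) and Lemma 9 give

$$
\ln\rho_n\big[e^{k(\hat L_n+\alpha G_n)}\big]\le kC_{m,n}+X_1,\tag{9}
$$

where $X_1$ is $(B\sqrt k)$-small.

For the other direction, take $\beta=1$ and $u(t)=t^{1-\gamma}-1$ in Lemma 8. Then $g_{t,i}=t^{-\gamma}\ell_i$ and $u'=(1-\gamma)t^{-\gamma}$. The values of $g_{t,i}$ lie in an interval of length $B/\tau$, and $c(B/\tau)\ge\tau c(B)=\gamma$ because $xc(x)$ increases. By Lemma 7(ii), the integrand of (7) is now nonnegative.

We have $W(1)=\ln Z_n$ and

$$
F_\tau(\{1,\dots,m\})=\ln\pi\big[e^{-(m+k\alpha)\hat L_m-k(1-\alpha)L}\big]=\ln Z_m+\ln\rho_m\big[e^{-k(L-\alpha G_m)}\big].
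$$

Lemma 9, with $\beta=\tau^{-\gamma}$, compares this last quantity with $W(\tau)$. We obtain

$$
\ln\rho_m\big[e^{-k(L-\alpha G_m)}\big]\le-kC_{m,n}+X_2,\tag{10}
$$

where $X_2$ is $(\frac32\tau^{-\gamma}B\sqrt k)$-small.

Since $\tau^{-\gamma}\le\tau^{-\tau/2}\le e^{1/(2e)}$, both $X_1$ and $X_2$ are $(1.81B\sqrt k)$-small. By (6), with probability at least $1-\delta$, both are at most

$$
1.81B\sqrt k\,\big(1+\sqrt{2\ln(2/\delta)}\big)\le5B\sqrt{k\ln(2/\delta)} .
$$

The Donsker–Varadhan inequality turns (9) and (10) into (3) and (4). ∎

### A.4 Proof of Theorem 3

We build on the order of $1/\varepsilon$ families of predictors that take over the posterior in turn. Each contains one good predictor among many that guess at random. For a while, the good predictor dominates the posterior, but the data cannot rule out that it is merely lucky. All limits below are for $N\to\infty$ with $\varepsilon$ fixed.

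**The model.** Put $\delta=\delta_N$, $\Lambda=\ln(1/\delta)$, and

$$
\mu=2\varepsilon,\qquad\lambda=\operatorname{artanh}\mu\in[\mu,2\mu],\qquad \iota=\lambda\mu-\ln\cosh\lambda\in(0,\lambda\mu].
$$

The number $\iota$ is the value at $\mu$ of the Cramér rate function of a fair sign. For $f=1,\dots,J$, where $J=\lfloor1/(4\mu)\rfloor$, let

$$
s_f=3\mu f\le\tfrac34,\qquad n_f=(1+s_f)N,\qquad M_f=\lceil e^{\iota n_f}\rceil .
$$

Let $\Theta=\{(f,j):f\le J,\ j\le M_f\}$. An observation is a vector $z\in\{-1,1\}^\Theta$. Define

$$
\ell((f,j),z)=3-s_f-z(f,j)\in[1,4],\qquad\pi(f,j)\propto e^{-N(s_f+s_f^2/2)}.
$$

With $S_{f,j}(n)=\sum_{i\le n}z_i(f,j)$, completing the square gives

$$
\rho_n(f,j)\propto\exp\Big(S_{f,j}(n)-\frac{(n-n_f)^2}{2N}\Big).\tag{11}
$$

Choose indices $j_f\in\{1,\dots,M_f\}$ independently and uniformly. Given them, let the coordinates of $z$ be independent, with mean $\mu$ at each $(f,j_f)$ and mean zero elsewhere. Then

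$$
G_n(f,j)=S_{f,j}(n)/n-\mu\,\mathbf 1\{j=j_f\}\in[-2,2].
$$

We prove the claim for this random distribution. It then holds for some fixed choice of the indices. Define

$$
Q_f(n)=\ln\sum_{j\ne j_f}e^{\lambda(S_{f,j}(n)-S_{f,j_f}(n))}.
$$

**Step 1: $Q_f$ changes sign near $n_f$.** With probability tending to one, for all $f$ and all $n\in[N,2N]$,

$$
|S_{f,j_f}(n)-\mu n|\le N^{2/3},\qquad Q_f(n)\le\iota\,(n_f-n)+2N^{2/3}.\tag{12}
$$

The first bound follows from Hoeffding's inequality. The second follows from the first and from $\sum_{j\ne j_f}e^{\lambda S_{f,j}(n)}\le N^2M_f\cosh^n\lambda$, which holds by Markov's inequality and a union bound.

Fix $\eta\in(0,\mu)$ and put $n=\lceil n_f-\eta N\rceil$. By Cramér's theorem and continuity of the rate function, there is $\mu'>\mu$ such that the expected number of indices $j\ne j_f$ with $S_{f,j}(n)\ge\mu'n$ grows exponentially. These scores are independent, so $Q_f(n)>0$ with probability tending to one.

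The same conclusion holds for a sequence $\eta_N\to0$ that decreases slowly enough. We choose it so that, in addition, $\Lambda+N^{2/3}=o(\eta_NN)$.

**Step 2: $Q_f$ decreases slowly.** Let $T_f$ be the first $n\ge n_f-\eta_NN$ with $Q_f(n)\le-3\Lambda/8$. An increment of $Q_f$ has the form

$$
\ln\sum_{j\ne j_f}p_je^{\lambda z(f,j)}-\lambda z(f,j_f),
$$

where the probability vector $p$ is determined by $j_f$ and the past. Its absolute value is at most $2\lambda$. By Step 1, with probability tending to one, $|T_f-n_f|\le\eta_NN$ and $Q_f(T_f)\ge-3\Lambda/8-2\lambda$.

By Jensen's inequality, the conditional mean of an increment lies between $-\lambda\mu$ and $\ln\cosh\lambda-\lambda\mu$. Its absolute value is therefore at most $\lambda^2$. Put $w=\lfloor\Lambda/(20\lambda^2)\rfloor$. Over the $w$ steps following $T_f$, the accumulated drift is at most $\Lambda/20$ in absolute value. The martingale part has variance at most $\Lambda/5$. By Kolmogorov's maximal inequality, it stays within $\Lambda/20$ with probability at least $1-80/\Lambda$.

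Thus, with probability tending to one,

$$
-\Lambda/2\le Q_f(n)\le-\Lambda/4\qquad\text{for all }f\text{ and }T_f\le n<T_f+w.\tag{13}
$$

Call these sample sizes *critical*. For large $N$, they are distinct and lie in $[N,2N]$. Their number is

$$
Jw\ge\frac1{16\varepsilon}\Big(\frac{\Lambda}{320\varepsilon^2}-1\Big)\ge10^{-4}\varepsilon^{-3}\Lambda .
$$

**Step 3: the gap vanishes at critical sizes.** Since $\lambda\le1$, every family satisfies

$$
\sum_{j\ne j_f}e^{S_{f,j}(n)-S_{f,j_f}(n)}\le e^{Q_f(n)/\lambda}.\tag{14}
$$

Let $n=n_f+o(N)$ be critical for family $f$. By (13) and (14), the other members of this family have vanishing posterior weight relative to $(f,j_f)$.

For another family $f'$, put $d=|s_f-s_{f'}|\ge3\mu$. By (11), (12), (14) and $\iota/\lambda\le\mu$, its total weight relative to $(f,j_f)$ is at most

$$
\exp\big(-N(d^2/2-\mu d)+o(N)\big)\le\exp\big(-\tfrac32\mu^2N+o(N)\big).
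$$

Hence $\rho_n(f,j_f)\to1$ and $S_{f,j_f}(n)/n\to\mu$, at deterministic rates that are uniform over the critical sizes. This gives $|\Delta_n|\le\zeta_N$ for some $\zeta_N\to0$.

**Step 4: a certificate must remain large.** Let $E_n$ be the event that some $(f,j)$, necessarily unique, satisfies

$$
\rho_n(f,j)\ge1-\frac\mu{20},\qquad S_{f,j}(n)\ge0.9\,\mu n,\qquad\sum_{j'\ne j}e^{\lambda(S_{f,j'}(n)-S_{f,j}(n))}\ge\sqrt\delta .
$$

This event depends only on $z_1,\dots,z_n$. By (13) and Step 3, with probability tending to one it occurs at every critical size.

Given $z_1,\dots,z_n$, the probability that $j_f=j'$ is proportional to $e^{\lambda S_{f,j'}(n)}$. On $E_n$, the conditional probability that $j\ne j_f$ is therefore at least $\sqrt\delta/(1+\sqrt\delta)\ge\sqrt\delta/2$. In that case,

$$
\Delta_n\ge(1-\mu/20)\,0.9\,\mu-\mu/10>\mu/2=\varepsilon .
$$

Let $T$ be the first $n\in[N,2N]$ at which $E_n$ occurs and $V_n\le\varepsilon$, with $T=\infty$ if there is none. The event $\{T=n\}$ is determined by $z_1,\dots,z_n$. Summing over $n$, the certificate fails with probability at least $\Pr(T<\infty)\sqrt\delta/2$. It fails with probability at most $\delta$ under each distribution, and hence also under our random one. So $\Pr(T<\infty)\le2\sqrt\delta\to0$.

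With probability tending to one, we thus have $V_n>\varepsilon$ at every critical size. ∎
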